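# A Short Proof of the Query-map Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-map (Wu et al. 2019) minimizes a nonlinear cost over vectors supported on a copy of a query graph. Its main theorem is a one-step error bound under weak restricted strong convexity (WRSC) with constant $\delta$. We give a short, self-contained proof. It replaces the residual lemma of the original argument with one observation: each iterate is supported in two consecutive working sets, so a single estimate applies to both. As in the original proof, the projection is Euclidean and WRSC is assumed on unions of copies of the query. We obtain the published constants for all $0<\delta<1/2$, and the range of contraction grows from $\delta<1/17$ to $\delta<1/5$. Counterexamples show that the published inequality can fail with the $\ell_1$ projection printed in that paper, with WRSC on single copies only, or with $\delta>1/2$. For the $\ell_1$ projection and a query with $s$ vertices, we prove the published inequality when $\delta\le 1/(16s)$.

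## Introduction

An anomaly in a network often has a shape that is known beforehand, such as a star of machines attacking one server. Let $\mathbb G$ be a graph on $\{1,\dots,n\}$ and let $\mathbb Q$ be a query graph with $s$ vertices. Let $\mathcal M(\mathbb Q)$ be the family, assumed nonempty, of vertex sets of subgraphs of $\mathbb G$ isomorphic to $\mathbb Q$. We call its members *model sets*. Wu et al. (2019) search for the anomaly by solving

$$\min_{x\in\mathbb R^n}\varphi(x)\qquad\text{s.t.}\quad \operatorname{supp}(x)\in\mathcal M(\mathbb Q),\tag{1}$$

where $\varphi$ is a differentiable cost. Each iteration of their algorithm, Query-map, selects a model set from the gradient, fits $\varphi$ on the enlarged support, and prunes the fit. Their Theorem 1 bounds the new error by a multiple of the old error plus a noise term.

**Related work.** The select–fit–prune scheme comes from CoSaMP (Needell and Tropp 2009) and Subspace Pursuit (Dai and Milenkovic 2009). Baraniuk et al. (2010) extended it to structured supports, and Bahmani, Raj, and Boufounos (2013) to nonlinear costs. The error of an iterate can occupy two model sets, and these algorithms deal with this in one of two ways (Table 1). CoSaMP selects twice as many coordinates. Subspace Pursuit fits again after pruning, so that the gradient vanishes on the current support. Query-map does neither.

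The proof of Wu et al. rests on their Lemma 3, a bound on the error outside the selected set, which they state without proof. The bound has the form of Lemma 10 of Hegde, Indyk, and Schmidt (2015), whose method Chen and Zhou (2016) adapted to nonlinear costs. That method bounds the captured error from below and then converts this into an upper bound on the remainder, which produces the square roots in the constants. It needs an oracle that competes with unions of *two* model sets, so it does not apply to Query-map as it stands (Example 1).

Our proof is closest to the analyses of CoSaMP and Subspace Pursuit by Foucart (2012), Song, Xia, and Liu (2013), and Satpathi and Chakraborty (2014, Appendix A). From that line of work we take the estimate for the fit, the comparison of the gradient on two set differences, and the splitting of the error along the working set. The last of these papers also relates consecutive working sets, for CoSaMP with its doubled selection. What we add is to apply the fit estimate to both working sets that contain the current support. This shows that the iterate is small outside the true support, which is why selecting one model set is enough. It also lets a single quantity bound every term in the proof.

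*Table 1: Select–fit–prune algorithms.*

| Algorithm | Selection competes with | Second fit | Cost |
|---|---|---|---|
| CoSaMP | $2s$ coordinates | no | least squares |
| Subspace Pursuit | $s$ coordinates | yes | least squares |
| Hegde, Indyk, and Schmidt (2015) | two model sets | no | least squares |
| Query-map | one model set | no | nonlinear |

This paper makes three contributions.

- **A short proof.** For the Euclidean projection and WRSC on unions of three model sets, we prove the convergence theorem from the triangle inequality and Pythagoras' theorem. No outside lemma is used.
- **Better constants.** Under the same assumptions, the rate is $4\delta/(1-\delta)$ in place of $4\sqrt{\delta/(1-\delta)}$, and the noise coefficient stays bounded as $\delta\to0$.
- **The scope of the statement.** Taken literally, the printed theorem is false. We show that the Euclidean projection, WRSC on unions, and the restriction $\delta<1/2$ are each needed for it, and we give the bound that holds for the $\ell_1$ projection.

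## The Query-map Algorithm

We write $\|\cdot\|$ for the Euclidean norm. The vector $v_J$ is $v$ with its entries outside $J$ set to zero, and $\nabla_J\varphi=(\nabla\varphi)_J$. The projection oracle returns

$$\mathcal P(v)\in\arg\min_{C\in\mathcal M(\mathbb Q)}\|v-v_C\|,\tag{2}$$

with ties broken arbitrarily. This is maximum-weight subgraph matching with vertex weights $v_u^2$. Wu et al. print the $\ell_1$ norm in (2), but their proof uses Euclidean optimality when it bounds the pruning error. We use (2) unless we say otherwise.

**Algorithm 1 (Query-map; Wu et al. 2019).** Set $x^0=0$. For $i=0,1,2,\dots$:

1. *Select* $A_i=\mathcal P(\nabla\varphi(x^i))$, and form the *working set* $\Omega_i=A_i\cup\operatorname{supp}(x^i)$.
2. *Fit* $b^i=\arg\min\{\varphi(y):\operatorname{supp}(y)\subseteq\Omega_i\}$.
3. *Prune* with $B_i=\mathcal P(b^i)$, and set $x^{i+1}=(b^i)_{B_i}$.

For $C=\mathcal P(v)$ and any model set $S$, definition (2) gives

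$$\|v-v_C\|\le\|v-v_S\|\qquad\text{and}\qquad\|v_{S\setminus C}\|\le\|v_{C\setminus S}\|.\tag{3}$$

The second inequality follows from the first by squaring and cancelling the entries outside $S\cup C$.

## Theoretical Analysis

The hypothesis on the cost goes back to Yuan, Li, and Zhang (2014) and Chen and Zhou (2016).

**Definition 1 (WRSC).** Let $\xi>0$ and $0<\delta<1$. A differentiable function $\varphi$ is *$(\xi,\delta)$-WRSC* if

$$\|y-z-\xi\nabla_U\varphi(y)+\xi\nabla_U\varphi(z)\|\le\delta\|y-z\|\tag{4}$$

whenever $U$ is a union of at most three model sets and $y,z$ are supported in $U$.

Wu et al. write $\delta_{4s}$ for $\delta$ and impose (4) on model sets of size at most $4s$. Every model set has size exactly $s$, and their proof applies (4) to vectors spread over several of them, so unions are meant. Definition 1 asks for three model sets rather than four. It makes $\varphi$ strongly convex on the vectors supported in $U$, so the fit in Algorithm 1 exists and is unique.

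Throughout, $x^*$ is any vector whose support lies in a model set, for example a minimizer of (1). As in the original statement, the noise is measured on a single model set:

$$I\in\arg\max_{S\in\mathcal M(\mathbb Q)}\|\nabla_S\varphi(x^*)\|.$$

**Theorem 1 (Convergence rate).** *If $\varphi$ is $(\xi,\delta)$-WRSC, then Algorithm 1 with the oracle (2) satisfies, for every $i\ge0$,*

$$\|x^{i+1}-x^*\|\le\frac{4\delta}{1-\delta}\,\|x^i-x^*\|+\frac{8\xi}{1-\delta}\,\|\nabla_I\varphi(x^*)\|.\tag{5}$$

Both coefficients are at most the published ones, which gives the main theorem of Wu et al.

**Corollary 1.1 (Theorem 1 of Wu et al. 2019).** *Under the assumptions of Theorem 1, if $\delta<1/2$, then for every $i\ge0$,*

$$\|x^{i+1}-x^*\|\le\alpha\|x^i-x^*\|+\beta\|\nabla_I\varphi(x^*)\|,\tag{6}$$

*where*

$$\alpha=4\sqrt{\frac{\delta}{1-\delta}},\qquad \beta=\frac{\xi}{1-\delta}\left[\frac4{1-2\delta}+\frac{2(1-2\delta)}{\sqrt{\delta-\delta^2}}+2\right].$$

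*In particular, $\alpha<1$ when $\delta<1/17$.*

The published $\beta$ is undefined at $\delta=1/2$ and negative beyond it. Iterating (5) gives the running time.

**Theorem 2 (Time complexity).** *Under the assumptions of Theorem 1, let $\delta<1/5$. Put $\rho=4\delta/(1-\delta)$ and $\gamma=\|\nabla_I\varphi(x^*)\|$. Then*

$$\|x^i-x^*\|\le\rho^i\|x^*\|+\frac{8\xi\gamma}{1-5\delta}.$$

*If $0<\gamma<1$ and each iteration takes time at most $T$, then the error is at most $\big(\|x^*\|+8\xi/(1-5\delta)\big)\gamma$ within time $T\lceil\log(1/\gamma)/\log(1/\rho)\rceil$.*

The same argument covers the oracle as it was printed.

**Theorem 3 (The $\ell_1$ oracle).** *Let $\varphi$ be $(\xi,\delta)$-WRSC, and use the $\ell_1$ norm in (2). Then (5) holds with its right-hand side multiplied by $\sqrt s$. If $\delta\le1/(16s)$, then (6) holds unchanged.*

The proofs are in the Appendix.

## Application to Least Squares Costs

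Least squares costs show why the results take the form above. None of the examples is used in the proofs.

In Examples 1–3, $\mathbb Q$ is a path on $s$ vertices and $\mathbb G$ consists of two disjoint copies of it, so $\mathcal M(\mathbb Q)=\{S,S'\}$. The cost is $\varphi(x)=\frac12\|x-w\|^2$ and $\xi=1$. The left side of (4) is then zero, so WRSC holds for every $\delta$.

**Example 1 (The origin of the iterate matters).** Let $w=x^*$ have support $S$, so that $\nabla\varphi(x^*)=0$. Run one iteration from a vector $x$ with support $S'$ and $\|x\|=2\|x^*\|$. The oracle selects $S'$, and the fit is $0$. Both the error outside the selected set and the next error equal $\|x-x^*\|/\sqrt5$. For small $\delta$, this violates (6), and also the bound $2\sqrt{\delta-\delta^2}\,\|x-x^*\|$ in Lemma 3 of Wu et al. So a proof cannot treat $x^i$ as an arbitrary vector supported in a model set.

**Example 2 (The $\ell_1$ oracle).** Let $s\ge3$ and let $w$ equal $1$ on $S'$. On $S$, let $w$ have one entry $s-1$ and all other entries $1/s$. Then

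$$\|w_S\|_1<s=\|w_{S'}\|_1,\qquad \|w_S\|>s-1>\sqrt s=\|w_{S'}\|.$$

The minimizer of (1) is $x^*=w_S$, and $\|\nabla_I\varphi(x^*)\|=\sqrt s$. The $\ell_1$ oracle gives $x^1=w_{S'}$. Every later iteration selects $S$, fits $w$, and prunes back to $w_{S'}$, so the error stays at $\|w\|>s-1$.

For $\alpha<1$, inequality (6) would force $(1-\alpha)(s-1)\le\beta\sqrt s$. This fails for any fixed $\delta<1/17$ once $s$ is large. It also fails for $\delta=9/s$ and large $s$, since then $\alpha\to0$ and $\beta/\sqrt s\to2/3$. Thus the threshold $1/(16s)$ in Theorem 3 has the right order.

**Example 3 (The range $\delta>1/2$).** Let $s=1$ and $w=(2,1)$. Then $x^1=x^2=x^*=(2,0)$ and $\|\nabla_I\varphi(x^*)\|=1$. At $i=1$, inequality (6) reads $0\le\beta$, which is false for $\delta>1/2$.

**Example 4 (WRSC on single model sets).** Keep the same graph with $s=1$, and take $\varphi(x)=\frac12(x_1+cx_2-1)^2$ with $c=\sqrt{1+\delta}$. With $\xi=1$, inequality (4) holds for $U=\{1\}$ and for $U=\{2\}$. The point $x^*=(1,0)$ minimizes $\varphi$, and $\nabla\varphi(x^*)=0$. But $x^1=(0,1/c)$, so $\|x^1-x^*\|>1=\|x^0-x^*\|$. This contradicts (6) whenever $\delta<1/17$.

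## Conclusion

With the Euclidean oracle and WRSC on unions of three model sets, the convergence theorem for Query-map follows from one estimate for the fit, used on two consecutive working sets. The argument gives contraction for $\delta<1/5$. We have not tried to optimize this threshold.

## Appendix

### A1. Proof of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* Fix $i$ and a model set $S\supseteq\operatorname{supp}(x^*)$. Put

$$r=x^i-x^*,\qquad \varepsilon=2\xi\|\nabla_I\varphi(x^*)\|,\qquad \eta=\frac{\delta\|r\|+\varepsilon}{1-\delta}.$$

We must show that $\|x^{i+1}-x^*\|\le4\eta$.

Each $\Omega_j$ lies in the union of two model sets, $A_j\cup B_{j-1}$, where we set $B_{-1}=A_0$. Let $y$ be supported in $\Omega_j$, and let $J$ be $\Omega_j$ or $S\cup A_j$. Two model sets cover $J$, so $\xi\|\nabla_J\varphi(x^*)\|\le\varepsilon$. Hence (4), with $U=S\cup A_j\cup B_{j-1}$ and $z=x^*$, gives

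$$\|(y-x^*-\xi\nabla\varphi(y))_J\|\le\delta\|y-x^*\|+\varepsilon.\tag{7}$$

**Fit.** Suppose that $\Omega_j\supseteq\operatorname{supp}(x^i)$, and let $d=\|b^j-x^*_{\Omega_j}\|$. The gradient $\nabla\varphi(b^j)$ vanishes on $\Omega_j$, and $b^j-x^*$ agrees with $r$ outside $\Omega_j$. So (7), with $y=b^j$ and $J=\Omega_j$, gives $d\le\delta(d+\|r\|)+\varepsilon$. That is,

$$\|b^j-x^*_{\Omega_j}\|\le\eta.\tag{8}$$

This applies to $j=i$. When $i\ge1$ it also applies to $j=i-1$, because $x^i$ is a restriction of $b^{i-1}$. Since $x^*$ vanishes outside $S$, the latter case gives $\|x^i_{S^c}\|\le\|b^{i-1}_{S^c}\|\le\eta$. As $x^0=0$, in all cases

$$\|r_{S^c}\|\le\eta.\tag{9}$$

From now on write $A,\Omega,b$ for $A_i,\Omega_i,b^i$.

**Select.** Let $g=\xi\nabla\varphi(x^i)$. By (7), $\|(r-g)_{S\cup A}\|\le\delta\|r\|+\varepsilon\le\eta$. Outside $\Omega$ we have $r=-x^*$, and $\Omega\supseteq A$. Using (3) and then (9),

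$$\|x^*_{\Omega^c}\|\le\|r_{S\setminus A}\|\le\|g_{S\setminus A}\|+\eta\le\|g_{A\setminus S}\|+\eta\le\|r_{A\setminus S}\|+2\eta\le3\eta.\tag{10}$$

**Prune.** The vector $x^*_\Omega$ is supported in $S$, so (3) and (8) give $\|b-x^{i+1}\|\le\|b-b_S\|\le\|b-x^*_\Omega\|\le\eta$. Hence

$$\|x^{i+1}-x^*_\Omega\|\le\|x^{i+1}-b\|+\|b-x^*_\Omega\|\le2\eta.\tag{11}$$

The vectors bounded in (10) and (11) have disjoint supports, so

$$\|x^{i+1}-x^*\|^2\le9\eta^2+4\eta^2\le(4\eta)^2.\qquad\square$$

*Proof of Corollary 1.1.* For $\delta<1/2$, the number $\delta/(1-\delta)$ is less than $1$, and so is at most its square root. Put $u=1-2\delta>0$. Since $\sqrt{\delta-\delta^2}\le1/2$, the bracket in $\beta$ is at least $4/u+4u+2\ge10>8$. So (5) implies (6). Finally, $\alpha<1$ is equivalent to $16\delta<1-\delta$. $\square$

### A2. Proof of Theorem 2

Since $\delta<1/5$, we have $\rho<1$. Iterate (5) from $x^0=0$ and sum the geometric series, using $(1-\delta)(1-\rho)=1-5\delta$. This gives the first claim. The second follows because $\rho^i\le\gamma$ once $i\ge\log(1/\gamma)/\log(1/\rho)$. $\square$

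### A3. Proof of Theorem 3

If $C$ is returned by the $\ell_1$ oracle and $S$ is a model set, then

$$\|v_{S\setminus C}\|\le\|v_{S\setminus C}\|_1\le\|v_{C\setminus S}\|_1\le\sqrt s\,\|v_{C\setminus S}\|.$$

Squaring and adding the squared entries outside $S\cup C$ gives $\|v-v_C\|\le\sqrt s\,\|v-v_S\|$. So both inequalities in (3) hold with an extra factor $\sqrt s$.

The proofs of (7)–(9) do not use (3). The bounds in (10) and (11) become $(1+2\sqrt s)\eta\le3\sqrt s\,\eta$ and $(1+\sqrt s)\eta\le2\sqrt s\,\eta$. Therefore $\|x^{i+1}-x^*\|\le4\sqrt s\,\eta$, which is the first claim.

Now let $\delta\le1/(16s)$. Then $s\delta\le1-\delta$, so $4\sqrt s\,\delta/(1-\delta)\le\alpha$. The bracket in $\beta$ is at least

$$6+\frac{2}{\sqrt\delta}-4\sqrt\delta\ \ge\ 5+8\sqrt s,$$

so $8\sqrt s\,\xi/(1-\delta)\le\beta$. This proves (6). $\square$
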